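\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exactly Periodic Status Update in Massive IoT Systems: Bounds on the Capacity Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When status packets cannot be dropped, Jiang, Krishnamachari, Zheng, Zhou and Niu recommend serving each terminal at its own fixed interval. Such intervals may be fractional and may conflict. We ask how much uplink capacity must be given up before a collision-free schedule with fixed intervals exists. If no terminal has more than a share $1/M$ of the traffic, we prove that a fraction $M^{-2/3+o(1)}$ suffices, improving on the square-root loss of grouping constructions. For $N$ terminals with well-spread rates, such as independent uniform rates, $N^{-5/6+o(1)}$ suffices. For the same rates, at least $\exp(c\sqrt{\log N\log\log N})/N$ is necessary for a constant $c>0$, so conflicts cost far more than rounding does. Under the Riemann hypothesis this lower bound is sharp up to the value of $c$. Finally, if all arrival rates are $O(1/N)$, fixed intervals asymptotically attain the peak age-of-information of ideal fractional intervals at all loads up to $1-N^{-2/3+\eta}$, for any fixed $\eta>0$. The schedules are built from integers without large prime factors.
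\end{abstract}

\section{Introduction}
An Internet of Things (IoT) terminal that transmits at a fixed interval needs very little coordination. It is told a period and an offset once, and it can then sleep between its own slots. This is attractive when a base station (BS) collects status updates from a massive number of terminals.

Fixed intervals are also good for the age-of-information (AoI). Jiang \emph{et al.} \cite{jiang} study arrival-independent renewal (AIR) policies. When stale packets may be dropped, they show that round robin is the best such policy. When every packet must be delivered, their analysis of the peak AoI (PAoI) leads to the policy RR-$\bm\lambda$, in which each terminal has its own deterministic interval \cite[Theorem 4]{jiang}.

A footnote to that theorem observes that RR-$\bm\lambda$ may not exist, and suggests approximating it. There are two obstacles. The first is \emph{rounding}: intervals must be integers. The second is \emph{conflict}: two terminals with coprime intervals, for example, collide whatever their offsets are. To keep the intervals deterministic, the BS has to serve some terminals more often than necessary. In heavy traffic even a small waste of this kind makes a queue unstable. We therefore ask how close to full load deterministic intervals can operate, and which obstacle sets the limit.

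Write $L(x)=\exp\sqrt{\log x\log\log x}$. This function grows faster than every power of $\log x$ and more slowly than every positive power of $x$. Our contributions are as follows.
\begin{itemize}
\item For arbitrary traffic shares of at most $1/M$, exact periodicity costs at most a fraction $M^{-2/3+o(1)}$ of the capacity. The schedule can be computed in polynomial time.
\item For $N$ spread rates (Definition \ref{d_spread}), the cost is at least $L(N)^{\sqrt3/2-o(1)}/N$. Rounding alone would cost $O(\log^2N/N)$, so conflict is the dominant obstacle.
\item For spread rates the cost is at most $N^{-5/6+o(1)}$. Under the Riemann hypothesis (RH) it is $L(N)^{\Theta(1)}/N$.
\item For arrival rates $O(1/N)$ and loads up to $1-N^{-2/3+\eta}$, a policy with deterministic intervals has asymptotically the PAoI of ideal fractional intervals.
\end{itemize}

Section \ref{s_model} gives the model and the four theorems. Sections \ref{s_1} to \ref{s_4} prove them in turn, and Section \ref{s_end} discusses what remains open. Auxiliary lemmas are proved in the appendix.

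\subsection{Related Work}
In the AoI literature, exactly periodic schedules have been built for rate vectors with suitable divisibility, using harmonic groups \cite{wang} or splitting trees \cite{zhu}. For general rates the subject is known as perfectly periodic scheduling. Bar-Noy \emph{et al.} \cite{barnoy} develop tree constructions for an average waiting-time objective, with an error of cube-root order in the largest share. Brakerski \emph{et al.} \cite{brakerski} treat the worst ratio of granted to requested period, which is equivalent to our measure.

The best general guarantee that we know of has order $M^{-1/2}$ and comes from grouping similar periods. G\k{a}sieniec \emph{et al.} \cite{gas} state it as $3/\sqrt M$ for the pinwheel problem; see also \cite{kkk}. A pinwheel schedule only bounds each interval from above and may vary it. Recent work on that problem for large periods \cite{pin} therefore concerns a weaker requirement than ours.

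Erd\H{o}s and Szemer\'edi \cite{es}, Croot \cite{croot}, and de la Bret\`eche \emph{et al.} \cite{bfv} ask how many disjoint residue classes can have distinct moduli at most $x$. Our lower bound is a short deduction from \cite{bfv}. Moduli with small prime factors also appear in these works. There the moduli are freely chosen and the classes cover a vanishing fraction of the integers. Here the moduli must approximate prescribed values and the classes must cover almost every slot.

Several of our tools are borrowed. Merging classes along a tree is standard \cite{barnoy}, and Lemma \ref{l_fold} is a variant of the folding in \cite{gas,kawamura}. Section \ref{s_3} follows the absorbing idea of R\"odl \emph{et al.} \cite{rrs}. It uses a gap estimate of Heath-Brown \cite{hb} and, under RH, a mean-square argument in the manner of Selberg \cite{selberg}.

\section{System Model, Problem Formulation and Main Results}
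\label{s_model}
We use the model of \cite{jiang} without packet management. There are $N$ terminals, and a slot carries at most one packet. After the transmission in each slot, terminal $n$ generates a packet with probability $\lambda_n>0$, independently over slots and terminals. Each terminal has an infinite first-come-first-served queue. Write $\lambda_n=(1-\epsilon)p_n$, where $0<\epsilon<1$ and $\sum_np_n=1$. We call $\bm p$ the \emph{profile}.

\begin{defi}[Periodic policy]
A periodic policy gives terminal $n$ the slots $t\equiv r_n\pmod{q_n}$, where the periods $q_n$ are positive integers and the $N$ residue classes are pairwise disjoint. All other slots are idle. $\hfill\square$
\end{defi}

\begin{defi}[Cost of periodicity]
The cost $\delta^*(\bm p)$ is the least $\delta\ge0$ for which some periodic policy has $1/q_n\ge(1-\delta)p_n$ for all $n$. $\hfill\square$
\end{defi}

Queue $n$ is stable exactly when $\lambda_n<1/q_n$. Hence a stabilizing periodic policy exists if and only if $\epsilon>\delta^*(\bm p)$.

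\begin{defi}[Spread profile]
\label{d_spread}
Put $\xi_n=p_n/\max_jp_j$ and $B=\log^2N$. The profile is spread if
\begin{enumerate}
\item every interval of length $1/N$ contains $\xi_n$ for at most $B$ indices $n$, and
\item every subinterval of $[1/2,1]$ of length $B/N$ contains some $\xi_n$. $\hfill\square$
\end{enumerate}
\end{defi}

The profile $p_n\propto n$ is spread for large $N$. A profile proportional to $N$ independent uniform variables on $[0,1]$ is spread with probability tending to one. Indeed, with such probability the largest spacing is $O(\log N/N)$ and each of $N$ equal bins holds $O(\log N)$ points.

\subsection{Main Results}
\begin{theorem}
\label{t1}
For every sufficiently large integer $M$, every $N$, and every profile with $\max_np_n\le1/M$,
\begin{equation}
\delta^*(\bm p)\le M^{-2/3}L(M)^2 .
\end{equation}
A periodic policy meeting this bound can be computed in polynomial time. $\hfill\square$
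\end{theorem}

\begin{theorem}
\label{t2}
Uniformly over spread profiles, as $N\to\infty$,
\begin{equation}
\delta^*(\bm p)\ge L(N)^{\sqrt3/2-o(1)}/N .
\end{equation}
$\hfill\square$
\end{theorem}

\begin{theorem}
\label{t3}
Uniformly over spread profiles, as $N\to\infty$,
\begin{equation}
\delta^*(\bm p)\le N^{-5/6+o(1)} .
\end{equation}
If RH holds, there is an absolute constant $C$ such that $\delta^*(\bm p)\le L(N)^C/N$ for all spread profiles with $N$ large. $\hfill\square$
\end{theorem}

\begin{coro}
Assume RH. If the profile is proportional to $N$ independent uniform variables on $[0,1]$, then with probability tending to one
\begin{equation}
\delta^*(\bm p)=\frac1N\exp\Big(\Theta\big(\sqrt{\log N\log\log N}\big)\Big).
\end{equation}
$\hfill\square$
\end{coro}

The PAoI is the AoI just before a delivery. Let $\bar\Lambda$ be its long-run mean, averaged over terminals. Section \ref{s_4} shows that if fractional intervals were allowed and conflicts ignored, the optimum would be
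\begin{equation}
\Lambda_{\rm id}=\frac12+\frac1N\sum_n\frac1{\lambda_n}
+\frac{\big(\sum_n\sqrt{1-\lambda_n}\big)^2}{2N\epsilon}.
\end{equation}
This is the exact slotted counterpart of problem P2 in \cite{jiang}, which uses an $M/G/1$ formula.

\begin{theorem}
\label{t4}
Every stabilizing periodic policy has $\bar\Lambda\ge\Lambda_{\rm id}$. Fix $c,\eta>0$. If $N$ is sufficiently large, $\max_n\lambda_n\le c/N$ and $\epsilon\ge N^{-2/3+\eta}$, then some stabilizing periodic policy has $\bar\Lambda\le(1+N^{-\eta/2})\Lambda_{\rm id}$. $\hfill\square$
\end{theorem}

\section{Proof of Theorem \ref{t1}: Arbitrary Rates}
\label{s_1}
A \emph{request} is a real number $m\ge1$, read as an upper bound on a period. The \emph{density} of a finite multiset of requests is $\sum1/m$. The multiset is \emph{schedulable} if its members can be given disjoint residue classes with moduli $q\le m$. For $0\le\delta<1$, the inequality $\delta^*(\bm p)\le\delta$ says that the requests
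\begin{equation}
\label{e_req}
m_n=\frac1{(1-\delta)p_n},
\end{equation}
which have density $1-\delta$, are schedulable.

A \emph{bundle of modulus $d$} is a set of requests with assigned periods $q\le m$, such that a residue class modulo $d$ can be partitioned into classes with exactly these periods. A bundle therefore satisfies $\sum1/q=1/d$. A single request $m$ is a bundle of any integer modulus up to $m$. A class modulo $d$ splits into $a$ classes modulo $ad$, so \emph{any $a$ disjoint bundles of modulus $ad$ merge into a bundle of modulus $d$}.

\begin{lemma}[cf.\ \cite{holte}]
\label{l_chain}
If $d_1\mid d_2\mid\cdots\mid d_k$ and $\sum_i1/d_i\le1$, then there are disjoint residue classes with moduli $d_1,\dots,d_k$. $\hfill\square$
\end{lemma}

It thus suffices to partition the requests into bundles whose moduli satisfy Lemma \ref{l_chain}. We first move all requests into one octave.

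\begin{lemma}
\label{l_fold}
Let $M$ be a positive integer, and consider requests $m\ge M$ of density $D\le1$. For each integer $v\in[M,2M)$ put
\[
w_v=\sum_{k\ge0}2^{-k}\,\#\{\text{requests in }[2^kv,2^k(v+1))\}.
\]
There is a multiset of integer requests in $[M,2M)$, of density at most $D+3/M$, whose schedulability implies that of the original requests. The multiplicity of $v$ in it lies between $\lfloor w_v\rfloor$ and $w_v+2$. $\hfill\square$
\end{lemma}

A positive integer is \emph{$y$-smooth} if it has no prime factor above $y$. The next lemma shows that a large enough supply of smooth moduli contains a subfamily that fits together with no idle slot.

\begin{lemma}
\label{l_merge}
Let $y\ge2$. Suppose that disjoint bundles have moduli $gs_1,\dots,gs_k$, where the $s_i$ are $y$-smooth and $\sum_i1/s_i\ge y^2$. Then some of them merge into a bundle of modulus $g$. $\hfill\square$
\end{lemma}
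\begin{IEEEproof}
For $s>1$ let $a(s)$ be its largest prime factor. Whenever there are $a(s)$ bundles of modulus $gs$, merge them into one of modulus $gs/a(s)$. This preserves smoothness and the sum of the $1/s$, and it reduces the number of bundles. If the process stopped with no bundle of modulus $g$, that sum would be at most
\[
(y-1)\prod_{\substack{a\le y\\a\text{ prime}}}\frac a{a-1}
\le(y-1)\prod_{a=2}^{\lfloor y\rfloor}\frac a{a-1}<y^2,
\]
a contradiction.
\end{IEEEproof}

From now on $M$ is a large integer, $L=L(M)$, and $\rho=1/(4L\log M)$.

\begin{lemma}
\label{l_dens}
For real $K\in[1/2,M]$, let $S_K$ be the set of $L$-smooth integers in $(K,2K]$ that have at most $L^2$ divisors. Then $|S_K|\ge\rho K$. $\hfill\square$
\end{lemma}

We cannot simply round every request to a smooth number, since the requests might lie in long gaps between smooth numbers. However, $A$ requests that lie close together can use any period $as$ with $a\le A$ and $s$ smooth, because they can supply the factor $a$ by merging among themselves. The next lemma bounds the number of places where no such period is available.

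\begin{lemma}
\label{l_sieve}
Let $1\le K\le M$, $Z\ge1$, and let $H$ be a positive integer. The number of integers $z\in[1,Z]$ for which $(z-H,z]$ contains no multiple of any element of $S_K$ is at most
\begin{equation}
\frac{16\,(Z+4K^2)\log(2K)}{\rho^2H}.
\end{equation}
$\hfill\square$
\end{lemma}

Put $\sigma=L^2\log^5M$.

\begin{lemma}
\label{l_extract}
Let $g$ be a positive integer with $X=M/g\ge1000$, and let $H=\lceil X^{1/3}\rceil$. Every multiset of requests in $[M,2M]$ of density at least $\sigma/g$ contains a bundle of modulus $g$ in which each member has $m-q\le3gH$. $\hfill\square$
\end{lemma}
\begin{IEEEproof}
There are at least $\sigma X$ requests. Let \emph{window} $k$ consist of those with $m/g\in[kH,(k+1)H)$, and let $A_k$ be their number. We consider only nonempty windows. There are at most $X/H+2$ of them, and each has $X-H<kH\le2X$.

Call window $k$ \emph{good} if $((k-2)H,kH]$ contains a product $as$ of positive integers with $a\le A_k$ and $s$ $L$-smooth, and \emph{bad} otherwise. We bound the number of requests in bad windows.

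If $A_k\ge2X$, the window is good with $s=1$. Otherwise let $K$ be the power of two with
\[
2X/A_k\le K<4X/A_k .
\]
If the interval contains a multiple of an $L$-smooth $s\ge K$, then the cofactor is at most $2X/K\le A_k$ and the window is good. There are three cases.

\emph{Case $K\le H$.} The interval contains a multiple of $K$, so the window is good.

\emph{Case $K>X/H$.} Here $A_k<4H$. All such windows together hold at most $12X$ requests.

\emph{Case $H<K\le X/H$.} If the window is bad, all $H$ integers in $((k-1)H,kH]$ are counted by Lemma \ref{l_sieve} with $Z=2X$. The number of requests in bad windows with this value of $K$ is therefore at most
\begin{align}
&\frac{4X}K\cdot\frac{16(2X+4K^2)\log M}{\rho^2H^2}\nonumber\\
&\quad=\frac{64X\log M}{\rho^2H^2}\Big(\frac{2X}K+4K\Big)
\le\frac{384X\log M}{\rho^2}.\label{e_third}
\end{align}
The last step uses $2X/K+4K\le6X/H$ and $H^3\ge X$.

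Summing over the $O(\log M)$ values of $K$, bad windows hold $O(XL^2\log^4M)$ requests. Good windows hence hold at least $\sigma X/2$.

In a good window, give every request the period $q=gas$. Then $0\le m-q\le3gH$. Merging $a$ requests at a time gives $\lfloor A_k/a\rfloor\ge A_k/(2a)$ bundles of modulus $gs$. Their values of $1/s$ add up to at least $A_k/(2as)\ge A_k/(4X)$. The total over good windows is at least $\sigma/8\ge L^2$, and Lemma \ref{l_merge} applies with $y=L$.
\end{IEEEproof}

We can now prove Theorem \ref{t1}. Take $\delta=M^{-2/3}L^2$ in \eqref{e_req} and apply Lemma \ref{l_fold}. This gives requests in $[M,2M)$ of density $D\le1-\delta+3/M\le1$.

Let $g_*$ be the largest power of two not exceeding $M/1000$. For $g=1,2,4,\dots,g_*$ in turn, remove bundles of modulus $g$ by Lemma \ref{l_extract} for as long as the remaining density is at least $\sigma/g$. Nothing is removed while $g<\sigma$.

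Each member of a removed bundle has $q/m\ge1-3H/X\ge1/2$. The density of the bundle is therefore at least $1/(2g)$, and it falls short of $1/g$ by at most
\[
3H/M\le6g^{-1/3}M^{-2/3}.
\]
Stage $g$ starts with density below $2\sigma/g$, so it removes at most $4\sigma$ bundles.

At the end the density is below $\sigma/g_*$, so $O(\sigma)$ requests remain. Make each of them a bundle of modulus $g_*$. The reciprocals of all bundle moduli then add up to at most
\begin{align*}
&D+24\sigma M^{-2/3}\sum_{j:\,2^j\ge\sigma}2^{-j/3}+O(\sigma/M)\\
&\qquad\le1-\delta+O\big(\sigma^{2/3}M^{-2/3}\big)\le1,
\end{align*}
because $\sigma^{2/3}=o(L^2)$. All these moduli are powers of two, so Lemma \ref{l_chain} completes the schedule.

After folding, the construction only factors and searches through integers up to $2M\le2N$. Offsets are obtained by undoing the merges. It therefore runs in polynomial time, which proves Theorem \ref{t1}.

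\begin{remark}
The exponent $2/3$ comes from \eqref{e_third}. Both ends of the range $H<K\le X/H$ impose the same condition $H^3\ge X$.
\end{remark}

\section{Proof of Theorem \ref{t2}: The Cost of Conflicts}
\label{s_2}
We first restate Definition \ref{d_spread} in terms of requests.

\begin{lemma}
\label{l_spread}
Let $\bm p$ be spread, let $N$ be large, and let $0\le\delta\le1/2$. For the requests \eqref{e_req}, put $\mu=\min_nm_n$ and $M=\lfloor\mu\rfloor$. Then:

(a) $N/(7B)\le M\le\mu\le2N$, and at least $N/(3B)$ requests lie in $[\mu,2\mu]$;

(b) for integers $v\ge M$ and $k\ge0$, at most $8B^2$ requests lie in $[2^kv,2^k(v+1))$;

(c) every subinterval of $[\mu,2\mu]$ of length $8B$ contains a request. $\hfill\square$
\end{lemma}

Let $f(x)$ be the largest number of pairwise disjoint residue classes with distinct moduli at most $x$. De la Bret\`eche, Ford and Vandehey \cite{bfv} proved that
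\begin{equation}
\label{e_bfv}
f(x)\le x\,L(x)^{-\sqrt3/2+o(1)} .
\end{equation}

Let $\delta=\delta^*(\bm p)$. We may assume $\delta\le1/2$. Take a schedule for the requests \eqref{e_req}. Disjointness gives $\sum_n1/q_n\le1$, and so
\begin{equation}
\label{e_waste}
\sum_n\Big(\frac1{q_n}-\frac1{m_n}\Big)\le\delta,
\end{equation}
where every term is nonnegative.

Consider the requests in $[\mu,2\mu]$. Their periods are at most $4N$, so they take at most $F=f(4N)$ distinct values. Put $\Gamma=\lfloor N/(48B^3F)\rfloor$. By Lemma \ref{l_spread}(b), at most $8B^2\Gamma F\le N/(6B)$ of these requests have $m_n-q_n<\Gamma$. By part (a), at least $N/(6B)$ of them have $m_n-q_n\ge\Gamma$. Each of the latter contributes at least $\Gamma/(4N)^2$ to \eqref{e_waste}. Hence
\[
\delta\ge\frac{\Gamma}{96BN}\ge\frac{L(N)^{\sqrt3/2-o(1)}}N
\]
by \eqref{e_bfv}. This proves Theorem \ref{t2}.

\begin{remark}
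Replacing each $m_n$ by $\lfloor m_n\rfloor$ raises the density by at most $1/M\le7B/N$. Conflict therefore costs more than rounding by a factor that exceeds every power of $\log N$. A preprint of Ho, reported in \cite{fornal}, replaces $\sqrt3/2$ by $1$ in \eqref{e_bfv}. That improvement carries over to Theorem \ref{t2} unchanged.
\end{remark}

\section{Proof of Theorem \ref{t3}: Spread Rates}
\label{s_3}
Spread requests can be rounded directly to smooth numbers, since only the average rounding error matters. The difficulty is that merging leaves some requests over, and these need not be spread. We avoid this by fixing a thin, evenly spread reserve in advance and using it to complete every unfinished merge. Only reserve requests are then left, and the step can be repeated.

For an integer $y\ge L^2$, let $\mathcal S$ be the set of $y$-smooth integers with at most $y$ divisors. It is closed under taking divisors. It contains every $S_K$ and all powers of two up to $4M$. For a positive integer $k$, let $k-\gamma(k)$ be the largest element of $\mathcal S$ not exceeding $k$. Put
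\begin{equation}
G=1+\max_{1\le X\le2M}\frac1X\sum_{1\le k\le X}\gamma(k).
\end{equation}

\begin{lemma}
\label{l_absorb}
Consider integer requests in $[M,2M)$. Suppose that each value occurs at most $y$ times, and that any $y$ consecutive integers in $[M,2M)$ include a request. If the density is at most $1-y^8G/M$, then the requests are schedulable. $\hfill\square$
\end{lemma}
\begin{IEEEproof}
The density hypothesis forces $y^8\le M$. Put $h=2y^5$ and $g_j=4y^62^j$. Let $J\ge0$ be the largest index with $g_J\le M/2$. The \emph{cells} of level $j$ are the intervals $[kg_j,(k+1)g_j)$. A cell is \emph{interior} if it lies in $[M,2M)$.

\emph{Reserves.} Each interior cell of level $0$ has at least $g_0/y=2h$ requests. Form $R_0$ by choosing $2h$ from each. Given $R_j$, form $R_{j+1}$ by choosing $h$ members of $R_j$ from each half of each interior cell of level $j+1$. Then $R_j$ has $2h$ members in each interior cell of level $j$ and none elsewhere. At least $h$ of the members in each such cell lie in $R_j\setminus R_{j+1}$.

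Stage $j=0,\dots,J$ puts all remaining requests outside $R_j$ into bundles of modulus $g_j$. In doing so it may also use requests of $R_j\setminus R_{j+1}$. No member of $R_j$ has therefore been used before stage $j$.

Fix a stage and write $g=g_j$ and $X=M/g\ge2$. The interior cells have indices from $k_0=\lceil X\rceil$ to $k_1=\lfloor2X\rfloor-1\ge k_0$.

\emph{Spare bundles.} For each $d\in\mathcal S$ with $d\le k_1$, we build $y$ spare bundles of modulus $gd$. Let $K=k_1/(2d)$. For $s\in S_K$ we have $k_1/2<ds\le k_1$, and hence $ds\ge k_0-1$. For each such $s$, take $y^3$ requests of $R_j\setminus R_{j+1}$ from cell $\max(ds,k_0)$ and give them the period $gds$.

There are enough requests to do this disjointly for all pairs $(d,s)$. A product $ds$ has at most $y^2$ divisors, so it arises from at most $y^2$ pairs. A cell serves at most two values of $ds$, so it supplies at most $2y^5=h$ requests.

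For fixed $d$, Lemma \ref{l_dens} shows that the values $1/s$ of the chosen requests add up to at least $y^3\rho/2\ge2y^2$. Apply Lemma \ref{l_merge} repeatedly, with $gd$ in place of $g$. Each bundle removed lowers the sum by exactly one, so we obtain $y$ disjoint bundles of modulus $gd$.

\emph{Absorption.} A remaining request outside $R_j$ lies in a cell $k$ with $2\le k\le k_1+1$. Give it the period $gd$, where $d=k-1-\gamma(k-1)\le k_1$, and regard it as an \emph{active} bundle.

Now go through the $d\in\mathcal S\cap[2,k_1]$ in decreasing order. Let $a\le y$ be a prime factor of $d$. Activate fewer than $a$ spare bundles of modulus $gd$, so that the number of active bundles of that modulus is divisible by $a$. Merge them into active bundles of modulus $gd/a$. At the end every active bundle has modulus $g$. Dissolve the unused spares.

\emph{Accounting.} A request in cell $k$ that is used in this stage receives a period with
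\[
g\big(k-1-\gamma(k-1)\big)\le q\le m .
\]
This also holds for the requests in spares. Since $\mathcal S$ contains the powers of two, $q\ge g(k-1)/2\ge m/6$. Hence
\[
\frac1q-\frac1m\le\frac{6g\,(2+\gamma(k-1))}{M^2}.
\]

At most $4y^7$ requests are used per cell. For $j=0$, a cell has at most $yg_0=4y^7$ requests in all. For $j\ge1$, the requests used lie in $R_{j-1}$, which has at most $4h$ members per cell of level $j$. Summing over $2\le k\le2X$, the stage contributes $O(y^7G/M)$ to $\sum(1/q-1/m)$.

After stage $J$ only members of $R_J$ remain. There are at most $8h$ of them, since $g_J>M/4$. Make each a bundle of modulus $g_J$. The reciprocals of all bundle moduli now exceed the density by $O(y^7G\log M/M)$ in total. This is at most $y^8G/M$ for large $M$. The moduli form a divisibility chain, so Lemma \ref{l_chain} applies.
\end{IEEEproof}

\begin{lemma}
\label{l_gap}
(a) For fixed $\eta>0$ and $y=\lceil(2M)^\eta\rceil$, we have $G=O_\eta(M^{1/6+\eta})$.

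(b) Under RH, for $y=\lceil L^2\rceil$, we have $G\le L^{O(1)}$. $\hfill\square$
\end{lemma}

To prove Theorem \ref{t3}, fold the requests \eqref{e_req} by Lemma \ref{l_fold}, with $M$ as in Lemma \ref{l_spread}. Take either value of $y$ from Lemma \ref{l_gap}.

By Lemma \ref{l_spread}(b), every multiplicity is at most $16B^2+2\le y$. By part (c), any $y$ consecutive integers in $[M,2M)$ include a $v$ with $w_v\ge1$, and hence a folded request. Lemma \ref{l_absorb} therefore gives a schedule whenever
\[
(y^8G+3)/M\le\delta\le1/2 .
\]

Recall that $N/(7B)\le M\le2N$. By Lemma \ref{l_gap}(a) we may take $\delta=N^{-5/6+10\eta}$ for any small fixed $\eta$. Under RH, Lemma \ref{l_gap}(b) allows $\delta=L(N)^C/N$. This proves Theorem \ref{t3}.

\section{Proof of Theorem \ref{t4}: Peak-AoI of Periodic Policies}
\label{s_4}
\begin{lemma}
\label{l_paoi}
A terminal with arrival rate $\lambda$ and period $q<1/\lambda$ has mean PAoI
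\begin{equation}
\frac1\lambda+\frac12+\frac{1-\lambda}{2(1/q-\lambda)} .
\end{equation}
$\hfill\square$
\end{lemma}

The slacks $1/q_n-\lambda_n$ of a stabilizing periodic policy are positive and add up to at most $\epsilon$. The Cauchy--Schwarz inequality then gives $\bar\Lambda\ge\Lambda_{\rm id}$. Equality would hold for the slacks $\epsilon u_n$, where
\[
u_n=\frac{\sqrt{1-\lambda_n}}{\sum_j\sqrt{1-\lambda_j}} .
\]

For the upper bound, note that $\epsilon<1$ forces $\eta<2/3$. Put $\delta=N^{-2/3+\eta/3}$ and $\beta_n=\lambda_n+(\epsilon-\delta)u_n$. Then $\bm\beta/(1-\delta)$ is a profile, and for large $N$ its entries are at most $(2c+4)/N$.

Theorem \ref{t1} with $M=\lfloor N/(2c+4)\rfloor$ gives a periodic policy with $1/q_n\ge\beta_n$ for all $n$. By Lemma \ref{l_paoi},
\[
\bar\Lambda\le\frac{\Lambda_{\rm id}}{1-\delta/\epsilon}\le(1+N^{-\eta/2})\Lambda_{\rm id}.
\]
This proves Theorem \ref{t4}.

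\section{Conclusions and Discussions}
\label{s_end}
The deterministic intervals proposed in \cite{jiang} can be realized much closer to full load than grouping suggests. For spread rates the limit is set by conflicts between periods. Under RH, the capacity lost is then $\exp(\Theta(\sqrt{\log N\log\log N}))/N$. The BS needs only the arrival rates, and each terminal needs only a period and an offset.

Two gaps remain. For spread rates, the upper bound matches the order of the exponent in Theorem \ref{t2} only under RH; without it we prove $N^{-5/6+o(1)}$. For arbitrary shares at most $1/M$, Theorem \ref{t1} and the profile $p_n\propto n$ place the worst cost between $M^{-1+o(1)}$ and $M^{-2/3+o(1)}$, and we do not determine it.

The bounds are asymptotic, and we claim no gain over grouping at any particular network size. The lower bound concerns exactly periodic policies only, since a policy with varying intervals can stabilize every load below one.

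\appendices
\section{Proof of Lemmas}
\begin{IEEEproof}[Proof of Lemma \ref{l_chain}]
Choose the classes in order. Before step $i$, the uncovered set is a union of classes modulo $d_i$. It has density at least $1/d_i$, so one such class is free.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_fold}]
Go through $v=2M-1,\dots,M$, keeping a pool that is initially empty. At step $v$, add each request in $[2^kv,2^k(v+1))$ to the pool with weight $2^{-k}$.

While the pool has weight at least one, remove a subset of weight exactly one and replace it by a single request $v$. Such a subset is found by taking weights in decreasing order: each partial sum is a multiple of the next weight, so it cannot jump over one. At the end, replace what is left by one request $M$.

A class of modulus $q\le v$ given to a new request can be shared among its members by Lemma \ref{l_chain}. A member of weight $2^{-k}$ then receives the period $2^kq\le m$.

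Let $u_v\in[0,1)$ be the weight left after step $v$, with $u_{2M}=0$. Step $v$ creates $\lfloor w_v+u_{v+1}\rfloor=w_v+u_{v+1}-u_v$ requests, which gives the multiplicity bounds. The new density is at most
\[
\sum_v\frac{w_v}v+\sum_{v>M}u_v\Big(\frac1{v-1}-\frac1v\Big)+\frac1M .
\]
The first sum is at most $(1+1/M)D$, and the second is at most $1/M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_dens}]
Let $\Psi(x,y)$ count the $y$-smooth integers up to $x$. Konyagin and Pomerance \cite{kp} proved that $\Psi(x,y)\ge x^{1-\log\log x/\log y}$ for $x\ge4$ and $2\le y\le x$. With $x=2K\le2M$, this gives $\Psi(x,L)\ge x/(2L)$ when $x\ge L$. The same bound is trivial for $1\le x<L$.

Multiplication by powers of two matches the odd $L$-smooth integers up to $x$ with the $L$-smooth integers in $(K,2K]$. There are thus at least $\Psi(x,L)/(1+\log_2x)\ge2\rho K$ of the latter.

The divisor counts of the integers up to $x$ add up to at most $x(1+\log x)$. So at most $x(1+\log x)/L^2\le\rho K$ of these integers have more than $L^2$ divisors.
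\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_sieve}]
Let $W(z)$ count the pairs $(s,j)$ with $s\in S_K$, $0\le j<H$ and $s\mid z-j$. Write $e(\alpha)=e^{2\pi i\alpha}$ and $E(\alpha)=\sum_{j=0}^{H-1}e(-j\alpha)$. Expanding the divisibility condition in additive characters gives
\[
W(z)=\sum_{d\le2K}c_d\sum_{\substack{b\bmod d\\(b,d)=1}}E(b/d)\,e(bz/d),
\]
where $c_d=\sum_{s\in S_K,\,d\mid s}1/s\le2/d$. The term $d=1$ equals $Hc_1\ge H\rho/2$.

If $r$ is the remainder of $H$ modulo $d$, Parseval's identity gives $\sum_{b=1}^{d-1}|E(b/d)|^2=r(d-r)\le Hd$.

The large sieve \cite{mont}, in its dual form, states that
\[
\sum_{1\le z\le Z}\Big|\sum_\alpha a_\alpha e(\alpha z)\Big|^2\le(Z+Q^2)\sum_\alpha|a_\alpha|^2,
\]
where $\alpha$ runs over the reduced fractions in $[0,1)$ with denominator at most $Q$. With $Q=2K$ it yields
\[
\sum_{1\le z\le Z}|W(z)-Hc_1|^2\le(Z+4K^2)\,4H\log(2K).
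\]
Each $z$ with $W(z)=0$ contributes at least $H^2\rho^2/4$ to the left side.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_spread}]
We have $m_n=\mu/\xi_n$ and $\mu=\sum_n\xi_n/(1-\delta)$. Condition 2) puts at least $N/(3B)$ of the $\xi_n$ in $[1/2,1]$. Hence $N/(6B)\le\mu\le2N$, which gives (a).

The interval in (b) corresponds to a $\xi$-interval of length at most $\mu/(M(M+1))\le1/M\le7B/N$. By condition 1) it holds at most $(7B+1)B\le8B^2$ points.

The interval in (c) corresponds to a subinterval of $[1/2,1]$ of length at least $8B/(4\mu)\ge B/N$, so condition 2) applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_gap}]
(a) Let $a_1<a_2<\cdots$ be the $X^\eta$-smooth integers. Heath-Brown \cite[Theorem 3]{hb} proved that
\[
\sum_{a_i\le X}(a_{i+1}-a_i)^2=O_\eta(X^{7/6+\eta}).
\]
For $X\le2M$ and $M$ large, the divisor bound shows that every $a_i\le X$ lies in $\mathcal S$. The displayed sum therefore bounds $\sum_{k\le X}\gamma(k)$. The bounded range $X^\eta<2$ is trivial.

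(b) Let $\Delta(z)$ be the distance from $z$ to $\mathcal S$. A gap of length $\ell$ in $\mathcal S$ contributes at most $\ell^2/2$ to $\sum\gamma(k)$, and exactly $\ell^2/4$ to $\int\Delta$. Since $(X,2X]$ contains a power of two, $\sum_{k\le X}\gamma(k)\le2\int_1^{2X}\Delta(z)\,dz$. It thus suffices to show that
\begin{equation}
\label{e_dist}
\int_x^{2x}\Delta(z)\,dz\le xL^{O(1)}\qquad(1/2\le x\le2M).
\end{equation}
This is trivial for $x<L^3$. Otherwise put $r=\lfloor\log x/\log L\rfloor\ge3$ and $P=x^{1/r}\in[L,L^{4/3}]$. Then $(\log M)^r\le L^2$ and $2^r=L^{o(1)}$.

Fix a smooth even probability density $\phi$ that is supported on $[-1,1]$ and positive on $(-1,1)$. Let $\Phi(s)=\int\phi(u)e^{su}\,du$. The convolution powers of $\phi$ satisfy $\phi^{*r}\ge c_02^{-r}$ on $[-2,2]$ for a constant $c_0>0$. Indeed, $\phi^{*3}$ is positive there, and each further convolution at most halves the minimum.

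Let $\vartheta$ be the von Mangoldt function. Let $\nu$ be the measure with mass $\vartheta(n)\phi(\log(n/P))/n$ at $\log(n/P)$, and put $\hat\nu(t)=\int e^{itu}\,d\nu(u)$. Mellin inversion gives
\[
\hat\nu(t)=-\frac1{2\pi i}\int_{\Re s=1}\Phi(s)P^{s-it}\frac{\zeta'}{\zeta}(1+s-it)\,ds .
\]
Move the contour to $\Re s=-3/2$. The pole of $\zeta$ contributes $\Phi(it)$. A nontrivial zero $\omega$ contributes $-\Phi(\omega-1+it)P^{\omega-1}$. The new integral is $O(P^{-3/2}\log(2+|t|))$. The function $\Phi$ decays rapidly on vertical lines, and $O(\log(2+|v|))$ zeros have ordinate in $[v,v+1]$. Under RH we therefore obtain
\begin{equation}
\label{e_rh}
\hat\nu(t)=\Phi(it)+O\big(P^{-1/2}\log(2+|t|)\big).
\end{equation}

The atoms of $\nu^{*r}$ lie at points $\log(n/x)$, where $n$ is a product of $r$ prime powers, each at most $eP\le L^2$. Such an $n$ has at most $(\log M)^r\le L^2$ divisors, so it belongs to $\mathcal S$.

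For $1\le T\le x$ put $\phi_T(u)=T\phi(Tu)$ and
\[
V(u)=(\nu^{*r}*\phi_T)(u)=\frac1{2\pi}\int\hat\nu(t)^r\Phi(it/T)e^{-itu}\,dt .
\]
Write $V=V_1+V_2$, where $V_1$ is the part of the integral with $|t|\le P^{1/4}$. By \eqref{e_rh}, the bound $|\Phi(it)|\le1$ and the decay of $\Phi$,
\[
V_1(u)=(\phi^{*r}*\phi_T)(u)+O(rP^{-1/4}\log P).
\]
The error is $O(L^{-1/5})$. Hence $|V_1|\ge c_02^{-r-1}$ on $[0,\log2]$.

For $P^{1/4}<|t|\le x^2$, \eqref{e_rh} gives $|\hat\nu(t)|=O(P^{-1/2}\log M)$, and so $|\hat\nu(t)|^{2r}\le L^{O(1)}/x$. For $|t|>x^2$ we use $|\hat\nu(t)|\le\hat\nu(0)\le2$ and $\Phi(it/T)=O(T/|t|)$. Plancherel's theorem then gives
\[
\int|V_2(u)|^2\,du\le L^{O(1)}T/x .
\]
Consequently, the set of $u\in[0,\log2]$ with $V(u)=0$ has measure at most $L^{O(1)}T/x$.

Now let $4\le\Gamma\le4x$ and $T=4x/\Gamma$. If $z\in[x,2x]$ and $|\log(n/z)|\le1/T$, then $|n-z|\le\Gamma$. So $\Delta(z)>\Gamma$ implies $V(\log(z/x))=0$. The set of such $z$ thus has measure at most $xL^{O(1)}/\Gamma$. Since $\Delta(z)\le2x$, integrating over $\Gamma$ proves \eqref{e_dist}.
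\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l_paoi}]
Let $Y$ be the stationary queue length just after a transmission opportunity. Let $A\sim\mathrm{Bin}(q,\lambda)$ count the arrivals before the next opportunity. Then $Y'=Y+A-1+I$, where $I$ is the indicator of $Y+A=0$. The increments are bounded and the drift is negative, so all moments of $Y$ are finite.

Taking means gives $\mathbb E[I]=1-q\lambda$. Squaring $Y'-I=Y+A-1$ and using $Y'I=0$ gives
\[
\mathbb E[Y]=\frac{q(q-1)\lambda^2}{2(1-q\lambda)} .
\]
The mean queue length at the end of a slot, averaged over a period, is $\mathbb E[Y]+\lambda(q+1)/2$. By Little's law, the mean number of slots from generation to delivery is
\[
\frac{\mathbb E[Y]}\lambda+\frac{q+1}2=\frac12+\frac{1-\lambda}{2(1/q-\lambda)} .
\]
The PAoI of a packet is this delay plus the preceding inter-arrival time, whose mean is $1/\lambda$.
\end{IEEEproof}

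\end{document}
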